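# THE EXACT RANGE OF THE HAAR SYSTEM AND DENSITY ESTIMATION ON DOUBLING METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the cube, the $L^p$ rate of the dyadic histogram characterizes Lipschitz smoothness of order $\alpha<1/p$. We find the corresponding range, for $1\le p<\infty$, on every compact metric space with a doubling measure. Suitable dyadic cubes exist if and only if $\alpha p<\kappa_1$. Here $\kappa_1$ is a minimal cut exponent of the space, and it equals the supremum of the small boundary exponents of dyadic cubes. For general local nested approximation spaces the exact range is $\alpha p<\kappa_p$, with a capacity exponent $\kappa_p$, and it is covered by splines and orthonormal wavelets. For Ahlfors regular spaces, $\kappa_1$ is expressed through the topological Hausdorff dimension of the rescaled limits.

**1. Introduction.** Throughout, $(X,\rho)$ is a compact metric space of diameter less than 1 and $\mu$ is a Borel probability measure on $X$. Balls $B(x,r)$ are open, $V(x,r)=\mu(B(x,r))$, and we assume that $V(x,2r)\le DV(x,r)$ for all $x$ and $r$. For $1\le p<\infty$ put

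$$\omega_p(f;t)=\Big(\int_X\frac1{V(x,t)}\int_{B(x,t)}|f(x)-f(y)|^p\,d\mu(y)\,d\mu(x)\Big)^{1/p}.\tag{1.1}$$

The class $\operatorname{Lip}(\alpha,p)$ consists of the $f\in L^p$ with $\omega_p(f;t)=O(t^\alpha)$. Every $\alpha>0$ is allowed.

A *dyadic system* with ratio $\delta\in(0,1)$ is a sequence $Q_0,Q_1,\ldots$ of finite Borel partitions of $X$ into *cubes* such that

(i) $Q_{m+1}$ refines $Q_m$;

(ii) for some constant $K$, each $J\in Q_m$ contains a ball of radius $\delta^m/K$ and lies in the concentric ball of radius $K\delta^m$.

It has *boundary exponent* $\eta$ if, for some $M$,

$$\mu\{x\in J:\operatorname{dist}(x,X\setminus J)<t\}\le M(t/\delta^m)^\eta\mu(J),\qquad J\in Q_m,\ t>0.\tag{1.2}$$

Averaging over the cubes of $Q_m$ gives the partial sums of a Haar expansion. Applied to a sample, it gives the histogram.

More generally, a *scheme* with ratio $\delta$ is an increasing sequence of closed subspaces $S_m\subset L^p$. It is *local* if there is $K\ge1$ such that, for all $x$, $m$ and $r\ge K\delta^m$, some $g\in S_m$ satisfies

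$$g\ge\tfrac34\ \text{ on }B(x,r),\qquad g\le\tfrac14\ \text{ off }B(x,2r),\qquad\|g\|_p^p\le KV(x,r).\tag{1.3}$$

The step functions of a dyadic system form a local scheme: take the indicator of the union of the cubes meeting $B(x,r)$. So do the nested ranges of projections which reproduce constants and have kernels bounded by $MV(x,\delta^m)^{-1}e^{-\nu\rho(x,y)/\delta^m}$, $\nu>0$: project the indicator of $B(x,3r/2)$.

Let $E_{m,p}(f)$ be the distance from $f$ to $S_m$ in $L^p$. A scheme, or a dyadic system, *characterizes* $\operatorname{Lip}(\alpha,p)$ if, for $f\in L^p$,

$$E_{m,p}(f)=O(\delta^{m\alpha})\iff f\in\operatorname{Lip}(\alpha,p).\tag{1.4}$$

Ciesielski [9] proved (1.4) for the usual dyadic cubes of $[0,1]^d$ and $\alpha<1/p$. He deduced that the rate of the histogram determines the smoothness of the density. We shall find, for a given $X$, all pairs $(\alpha,p)$ for which this can be achieved.

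Call a Borel function $u$ a *cutoff* for $B(x,r)$ if $\chi_{B(x,r)}\le u\le\chi_{B(x,2r)}$. Taking the infimum over such $u$, define

$$\gamma_p(r,t)=\sup_x\inf_u\frac{\omega_p(u;t)^p}{V(x,r)},\qquad\Gamma_p(a)=\sup_{r>0}\gamma_p(r,ar),\tag{1.5}$$

$$\kappa_p=\sup\{\eta:\ \Gamma_p(a)=O(a^\eta)\text{ as }a\to0_+\}.$$

The cutoff is tested at the single scale $t$ and may depend on it. For $p=1$ indicators suffice, so this is a minimal cut problem. Lipschitz cutoffs give $\kappa_p\ge p$, and $\gamma_p\le\gamma_1$ gives $\kappa_p\ge\kappa_1$.

THEOREM 1.6. *Let $\alpha>0$ and $1\le p<\infty$.*

(i) *Some dyadic system characterizes $\operatorname{Lip}(\alpha,p)$ if and only if $\alpha p<\kappa_1$.*

(ii) *Some local scheme characterizes $\operatorname{Lip}(\alpha,p)$ if and only if $\alpha p<\kappa_p$.*

(iii) *The supremum of the boundary exponents of dyadic systems is $\kappa_1$.*

In particular, in $L^1$ every Lipschitz class characterized by a local scheme is also characterized by a Haar system. In Section 5 we compute $\kappa_1$ geometrically for Ahlfors regular spaces. In Section 6 we show that $\alpha p<\kappa_1$ is also the exact range of the converse theorem for histograms.

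The systems constructed here depend on a number $\eta<\kappa_1$ (or $\eta<\kappa_p$) and serve for all $\alpha<\eta/p$. We do not claim that the supremum in (iii) is attained, and we do not treat $p=\infty$.

Cubes with some positive boundary exponent are due to David [12] and Christ [8]. Auscher and Hytönen [3] obtained Hölder continuous splines and wavelets from random cubes. Hytönen and Tapiola [13] then reached every exponent below 1 in metric spaces. These bounds are common to all spaces, whereas the range of a particular space can be larger. On the Sierpiński carpet it is $\alpha p<\log4/\log3$, although Hölder functions of order greater than 1 are constant there. See [1] for Haar characterizations of Hölder classes, [6] for Besov classes on p.c.f. fractals, and [11] for density estimation on spaces with a heat kernel.

We borrow from [3] the passage from stochastic refinement matrices to splines and wavelets, and from [13] the use of a small ratio $\delta$ to absorb constants. Capacity exponents like $\kappa_p$ and their submultiplicativity come from the theory of conformal dimension and $p$-energies [5, 7, 15]. The compactness argument of Section 5 is in the spirit of [14].

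**2. Preliminaries.** Constants $C$ depend only on $D$ and $p$. Constants $M$ may also depend on the exponents and on the scheme. We have

$$\omega_p(f;t)\le C\|f\|_p,\qquad\omega_p(f;t)\le C\omega_p(f;t')\quad\text{for }t\le t'.\tag{2.1}$$

The first inequality holds because $V(y,t)\le DV(x,t)$ when $\rho(x,y)<t$. The second is immediate for $t'\le2t$. For $t'>2t$ and $\rho(x,y)<t$, average

$$|f(x)-f(y)|^p\le2^{p-1}\big(|f(x)-f(w)|^p+|f(y)-f(w)|^p\big)$$

over $w\in B(x,t'/2)\subset B(y,t')$, and integrate. It follows that $\Gamma_p(a)\le C\Gamma_p(a')$ for $a\le a'$.

An *$r$-net* is a maximal $r$-separated subset $Z$ of $X$. The number of its points in a ball of radius $\lambda r$ is bounded in terms of $D$ and $\lambda$. Write $z\sim z'$ if $\rho(z,z')<6r$. For $v:Z\to R$ put

$$o_v(z)=\max_{z'\sim z}|v(z)-v(z')|,\qquad\mathcal E(v)=\sum_{z\sim z'}|v(z)-v(z')|^pV(z,r),$$

so that $\sum_zo_v(z)^pV(z,r)\le\mathcal E(v)$.

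Let $\Delta f(z,z')$ be the mean of $|f(x)-f(y)|^p$ over $B(z,r)\times B(z',r)$. By doubling and bounded overlap,

$$\sum_{z\sim z'}\Delta f(z,z')V(z,r)\le C\omega_p(f;8r)^p.\tag{2.2}$$

If $v(z)$ is the mean of $f$ over $B(z,r)$, then $|v(z)-v(z')|^p\le\Delta f(z,z')$, and (2.2) bounds $\mathcal E(v)$.

Next, let $\phi_z$, $z\in Z$, be nonnegative functions on a subset of $X$, with sum 1 and with $\phi_z=0$ off $B(z,2r)$. If $g=\sum v(z)\phi_z$ and $\rho(x,y)\le r$, then

$$|g(x)-g(y)|^p\le C\sum_zo_v(z)^p|\phi_z(x)-\phi_z(y)|^p.\tag{2.3}$$

Indeed, only the boundedly many $z\in B(x,3r)$ contribute, and any two of them are neighbours. Since $\sum_z(\phi_z(x)-\phi_z(y))=0$, we may subtract from $v$ its value at one of them.

LEMMA 2.4. *Let $Z$ be an $r$-net and $A>\gamma_p(r/4,t)$. There are Borel functions $\phi_z$, $z\in Z$, with sum 1, such that*

$$\chi_{B(z,r/4)}\le\phi_z\le\chi_{B(z,3r/2)},\qquad\omega_p(\phi_z;t)^p\le CAV(z,r).\tag{2.5}$$

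*If $p=1$, they can be chosen to be indicators.*

Proof. Extend $Z$ to an $r/4$-net $y_1,y_2,\ldots$, listing $Z$ first. Choose cutoffs $u_i$ for $B(y_i,r/4)$ with $\omega_p(u_i;t)^p\le AV(y_i,r/4)$. If $p=1$, the identity

$$\omega_1(u;t)=\int_0^1\omega_1(\chi_{\{u>s\}};t)\,ds$$

allows us to take indicators.

The functions $h_i=u_i\prod_{l<i}(1-u_l)$ have sum 1. Only the boundedly many $l$ with $\rho(y_l,y_i)<r$ affect the product. The increment of a product of $[0,1]$-valued functions is at most the sum of their increments, so $\omega_p(h_i;t)^p\le CAV(y_i,r)$. For $y_i\in Z$ we have $h_i=u_i$, since the balls $B(z,r/2)$, $z\in Z$, are disjoint.

Assign each $y_i$ to a nearest $z\in Z$, and let $\phi_z$ be the sum of the corresponding $h_i$. ∎

PROPOSITION 2.6. *For $0<t\le s\le r/20$ we have*

$$\gamma_p(r,t)\le C\gamma_p(r/4,8s)\,\gamma_p(s/4,t).\tag{2.7}$$

Proof. Let $A_1$ and $A_2$ exceed the two factors on the right, respectively. Cover $B(x,9r/8)$ by boundedly many balls of radius $r/4$ centred in it. The maximum $u$ of suitable cutoffs for these balls equals 1 on $B(x,9r/8)$, vanishes off $B(x,13r/8)$, and satisfies $\omega_p(u;8s)^p\le CA_1V(x,r)$.

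Take an $s$-net and the functions $\phi_z$ given by Lemma 2.4 with $A=A_2$. Let $v(z)$ be the mean of $u$ over $B(z,s)$, and put $g=\sum v(z)\phi_z$. Each $g(y)$ is an average of $u$ over $B(y,5s/2)$, so $g$ is a cutoff for $B(x,r)$. By (2.3), (2.5) and (2.2),

$$\omega_p(g;t)^p\le CA_2\,\mathcal E(v)\le CA_1A_2V(x,r).\qquad∎$$

COROLLARY 2.8. *Let $\eta>0$. Then $\eta<\kappa_p$ if and only if $\Gamma_p(a)=o(a^\eta)$ as $a\to0_+$.*

Proof. Necessity is clear. Taking $s=ar/32$ and $t=bs/4$ in (2.7), we get $\Gamma_p(ab/128)\le C\Gamma_p(a)\Gamma_p(b)$ for $a,b\le1$. Hence $H(a)=C\Gamma_p(128a)$ is submultiplicative on $(0,1/128]$.

If $\Gamma_p(a)=o(a^\eta)$, then $H(a_0)\le a_0^{\eta'}$ for some $a_0$ and some $\eta'>\eta$. Therefore $H(a_0^k)\le a_0^{k\eta'}$ for all $k$, and (2.1) gives $\Gamma_p(a)=O(a^{\eta'})$. ∎

**3. Construction of cubes and splines.** We write $r_m=\delta^m$. The form $\mathcal E$ on an $r_m$-net is denoted by $\mathcal E_m$.

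LEMMA 3.1. *Let $0<\eta<\kappa_p$. There are $\delta\le1/64$, $r_m$-nets $Z_0\subset Z_1\subset\ldots$ and numbers $a_m(z,y)\ge0$, $z\in Z_m$, $y\in Z_{m+1}$, with the following properties:*

(i) *$\sum_za_m(z,y)=1$; moreover $a_m(z,y)=0$ if $\rho(z,y)\ge2r_m$, and $a_m(z,y)=1$ if $\rho(z,y)\le r_m/5$;*

(ii) *the operators $T_mv(y)=\sum_za_m(z,y)v(z)$ satisfy $\mathcal E_{m+1}(T_mv)\le\delta^\eta\mathcal E_m(v)$.*

*If $p=1$, all $a_m(z,y)$ can be chosen to be 0 or 1.*

Proof. For the moment let $\delta\le1/64$ be arbitrary, and let $A>\Gamma_p(32\delta)$. Choose nested nets, and apply Lemma 2.4 to $Z_m$ with $t=8r_{m+1}$. Let $a_m(z,y)$ be the mean of $\phi_z$ over $B(y,r_{m+1})$. Then (i) holds, and for neighbours $y\sim y'$ in $Z_{m+1}$,

$$|a_m(z,y)-a_m(z,y')|^p\le C\,\Delta\phi_z(y,y').\tag{3.2}$$

If $p=1$, take the $\phi_z$ to be indicators. In this case put $a_m(z,y)=1$ for one $z$ with the largest mean, and $a_m(z,y)=0$ for the others. The largest mean is at least $1/C$, and (i) holds again. If $a_m(z,y)=1$ and $a_m(z,y')=0$, then $\phi_z=1$ on a fraction at least $1/C$ of $B(y,r_{m+1})$, and $\phi_z=0$ on such a fraction of $B(y',r_{m+1})$. So (3.2) holds as well.

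By (3.2), (2.2) and (2.5), we have $\mathcal E_{m+1}(a_m(z,\cdot))\le CAV(z,r_m)$. Apply (2.3) to the functions $a_m(z,\cdot)$ on $Z_{m+1}$ and sum over neighbours. This gives

$$\mathcal E_{m+1}(T_mv)\le C\sum_zo_v(z)^p\,\mathcal E_{m+1}(a_m(z,\cdot))\le C_0A\,\mathcal E_m(v),$$

with $C_0$ independent of $\delta$. Since $\eta<\kappa_p$, we can choose $\delta$ with $C_0\Gamma_p(32\delta)<\delta^\eta$, and then take $A=\delta^\eta/C_0$. ∎

Note that $Z_0$ is a single point and that $2r_m+2r_{m+1}+\ldots<2.1r_m$.

PROPOSITION 3.3. *For $0<\eta<\kappa_1$ there is a dyadic system with boundary exponent $\eta$. The step functions of any dyadic system with boundary exponent $\eta$ satisfy, for every $1\le p<\infty$,*

$$\omega_p(g;t)\le M(t/\delta^m)^{\eta/p}\|g\|_p,\qquad g\in S_m,\ t>0.\tag{3.4}$$

Proof. Use Lemma 3.1 with $p=1$, and call $z$ the parent of $y$ if $a_m(z,y)=1$. A *branch* is a sequence $z_k\in Z_k$ in which each term is the parent of the next. It converges, and its limit is within $2.1r_k$ of $z_k$. Every $x\in X$ is the limit of a branch: take the ancestors of the net points nearest to $x$ and use a diagonal argument.

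Let $F_{m,z}$ be the compact set of limits of branches through $z\in Z_m$. It is the union of the sets $F_{m+1,y}$ over the children $y$ of $z$. Start from $J_{0,z}=X$. Divide $J_{m,z}$ among the children of $z$ by giving each point to the first child $y$ for which it belongs to $F_{m+1,y}$. We obtain nested Borel partitions with $J_{m,z}\subset F_{m,z}$.

By Lemma 3.1(i), every branch converging to a point of $B(z,r_m/8)$ passes through $z$ at level $m$. Thus

$$B(z,r_m/8)\subset J_{m,z}\subset B(z,3r_m).$$

Fix $J=J_{m,z}$ and $k\ge m$. The function $v_k=T_{k-1}\cdots T_m\chi_{\{z\}}$ is the indicator of the descendants of $z$ in $Z_k$. Suppose $x\in J$, $x'\notin J$ and $\rho(x,x')<r_k$. If $x\in J_{k,y}$ and $x'\in J_{k,y'}$, then $y\sim y'$ and $v_k(y)\ne v_k(y')$. So the set of such $x$ has measure at most

$$C\mathcal E_k(v_k)\le C\delta^{(k-m)\eta}\mathcal E_m(\chi_{\{z\}})\le C\delta^{(k-m)\eta}\mu(J).$$

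This proves (1.2).

For the second assertion, note that $\omega_1(\chi_J;t)$ is at most $C$ times the left side of (1.2). For $g=\sum g_J\chi_J$ it remains to integrate

$$|g(x)-g(y)|^p\le2^{p-1}\sum_J|g_J|^p\,|\chi_J(x)-\chi_J(y)|.\qquad∎$$

PROPOSITION 3.5. *Let $0<\eta<\kappa_p$. There are functions $s_{m,z}$, $z\in Z_m$, such that*

$$\sum_zs_{m,z}=1,\qquad\chi_{B(z,r_m/8)}\le s_{m,z}\le\chi_{B(z,3r_m)}.\tag{3.6}$$

*Their spans $S_m$ form a local scheme which satisfies (3.4) for this $p$.*

Proof. Let $\pi_kx$ be the first point of $Z_k$ nearest to $x$. For $v:Z_m\to R$ and $k\ge m$ put

$$v_k=T_{k-1}\cdots T_mv,\qquad g_k(x)=v_k(\pi_kx).$$

The number $g_{k+1}(x)$ is a convex combination of values of $v_k$ at neighbours of $\pi_kx$. Also $\pi_kx\sim\pi_ky$ when $\rho(x,y)<r_k$. Therefore

$$\|g_{k+1}-g_k\|_p^p+\omega_p(g_k;r_k)^p\le C\mathcal E_k(v_k)\le C\delta^{(k-m)\eta}\mathcal E_m(v).\tag{3.7}$$

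Hence $g_k$ converges in $L^p$ and almost everywhere to a function $g=L_mv$. Since $L_m=L_{m+1}T_m$, the ranges $S_m$ of the operators $L_m$ increase.

Put $s_{m,z}=L_m\chi_{\{z\}}$. For $k>m$, the value $g_k(x)$ is a convex combination of values of $v$ in $B(x,3r_m)$. It is also a convex combination of values of $v_{m+1}$ in $B(x,3.1r_{m+1})$. With Lemma 3.1(i) this gives (3.6) almost everywhere, and we choose representatives for which it holds everywhere. Summing the $s_{m,z}$ for which $B(z,3r_m)$ meets a given ball gives (1.3).

By (3.6), $g=v(z)$ on $B(z,r_m/8)$. Thus

$$\mathcal E_m(v)\le C\sum_z|v(z)|^pV(z,r_m)\le C\|g\|_p^p.$$

For $k\ge m$ and $r_{k+1}<t\le r_k$, inequalities (2.1) and (3.7) yield

$$\omega_p(g;t)\le C\omega_p(g_k;r_k)+C\|g-g_k\|_p\le M\delta^{(k-m)\eta/p}\|g\|_p.$$

For $t>r_m$, (3.4) follows from (2.1). ∎

For these splines, and for the indicators of the cubes of any dyadic system in their place, define

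$$P_m(x,y)=\sum_z\frac{s_{m,z}(x)s_{m,z}(y)}{\int s_{m,z}\,d\mu},\qquad P_mf(x)=\int P_m(x,y)f(y)\,d\mu(y).\tag{3.8}$$

The kernel is symmetric and nonnegative, and $P_m1=1$. It is bounded by $M/V(x,\delta^m)$ and vanishes for $\rho(x,y)\ge M\delta^m$. Jensen's inequality gives, for every finite $p\ge1$, the direct estimate

$$E_{m,p}(f)\le\|f-P_mf\|_p\le M\omega_p(f;M\delta^m).\tag{3.9}$$

THEOREM 3.10. *For the cubes of Proposition 3.3 and every $1\le p<\infty$, and for the splines of Proposition 3.5 and the given $p$, we have*

$$\omega_p(f;\delta^m)\le M\sum_{i=0}^m\delta^{(m-i)\eta/p}E_{i,p}(f).\tag{3.11}$$

*Consequently, they characterize $\operatorname{Lip}(\alpha,p)$ for $0<\alpha<\eta/p$.*

Proof. We use the classical Bernstein argument, as in [9]. Let $g_i\in S_i$ be best approximations to $f$; the function $g_0$ is constant. Write

$$f=g_0+\sum_{i=1}^m(g_i-g_{i-1})+(f-g_m).$$

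Apply (3.4) to the terms of the sum and (2.1) to the last term. This gives (3.11), which together with (3.9) gives (1.4). ∎

COROLLARY 3.12. *Let $0<\eta<\kappa_p$. There is an orthonormal basis of $L^2$ consisting of 1 and functions $\psi_{m,y}$, $m\ge0$, $y\in Z_{m+1}\setminus Z_m$, such that, for some $\nu>0$,*

$$|\psi_{m,y}(x)|\le MV(y,r_m)^{-1/2}e^{-\nu\rho(x,y)/r_m}.$$

*For $0<\alpha<\eta/p$, a function $f\in L^p$ belongs to $\operatorname{Lip}(\alpha,p)$ if and only if*

$$\sum_y\Big|\int f\psi_{m,y}\,d\mu\Big|^pV(y,r_m)^{1-p/2}=O(r_m^{\alpha p}).\tag{3.13}$$

Proof. We follow [3]. Let $G$ be a symmetric matrix indexed by an $r$-separated set, with $M^{-1}\le G\le M$ and with entries decaying exponentially in $\rho(z,z')/r$. Then the entries of $G^{-1/2}$ also decay exponentially. Indeed, by Schur's test, conjugation with the diagonal matrix $e^{\varepsilon\rho(\cdot,z_0)/r}$ changes $G$ by $O(\varepsilon)$ in norm. So the binomial series for the inverse square root remains bounded for small $\varepsilon$. Ratios of volumes grow only polynomially with distance, and are absorbed by such decay.

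By (3.6), the functions $\hat s_{m,z}=V(z,r_m)^{-1/2}s_{m,z}$ form a Riesz basis of $S_m$, uniformly in $m$, with a banded Gram matrix. Hence $S_m$ has an exponentially localized orthonormal basis. The orthogonal projections $\Pi_m$ onto $S_m$ are therefore uniformly bounded on $L^p$, and $\|f-\Pi_mf\|_p$ is comparable to $E_{m,p}(f)$.

Let $g$ be a combination of the $s_{m+1,y}$ with $y\notin Z_m$, and let $h\in S_m$. On $B(z,r_{m+1}/8)$, $z\in Z_m$, the function $g$ vanishes and $h$ equals its coefficient at $s_{m,z}$. So $\|h\|_2\le M\|g-h\|_2$, and hence $\|g\|_2\le M\|g-h\|_2$. Counting dimensions, we see that the functions $(I-\Pi_m)\hat s_{m+1,y}$, $y\notin Z_m$, form a Riesz basis of $S_{m+1}\ominus S_m$, uniformly in $m$. They are exponentially localized. Applying the inverse square root of their Gram matrix gives the $\psi_{m,y}$. Completeness follows from (3.9).

By Schur's test, the left side of (3.13) is comparable to $\|(\Pi_{m+1}-\Pi_m)f\|_p^p$. Since $\Pi_mf\to f$ in $L^p$, condition (3.13) is equivalent to $E_{m,p}(f)=O(r_m^\alpha)$. ∎

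**4. Necessity of the restrictions.** The next result excludes the critical value as well as the larger ones.

THEOREM 4.1. *Let $(S_m)$ be a local scheme in $L^p$, and suppose that $E_{m,p}(f)=O(\delta^{m\alpha})$ implies $f\in\operatorname{Lip}(\alpha,p)$. Then $\alpha p<\kappa_p$. If the $S_m$ are the step functions of nested Borel partitions into sets of diameter $O(\delta^m)$, then $\alpha p<\kappa_1$.*

Proof. Put $\eta=\alpha p$. The functions for which

$$\|f\|_*=\|f\|_p+\sup_m\delta^{-m\alpha}E_{m,p}(f)$$

is finite form a Banach space. The seminorms $t^{-\alpha}\omega_p(\cdot;t)$ are continuous on it and pointwise bounded. By the uniform boundedness principle,

$$\omega_p(f;t)\le Mt^\alpha\|f\|_*,\qquad t>0.\tag{4.2}$$

Define

$$b_m(t)=(\delta^m/t)^\alpha\sup\{\omega_p(g;t):\ g\in S_m,\ \|g\|_p\le1\}.$$

If $g_m\in S_m$ and $\|g_m\|_p\le1$, then every finite sum $\sum\pm\delta^{m\alpha}g_m$ has $\|\cdot\|_*\le M$. Now $\omega_p(g;t)$ is the norm of $g(x)-g(y)$ in an $L^p$ space on $X\times X$. By Khintchine's inequality, with $q=\max(p,2)$, any finite family in an $L^p$ space satisfies

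$$\Big(\sum\|h_m\|^q\Big)^{1/q}\le C\max_\pm\Big\|\sum\pm h_m\Big\|.$$

So (4.2) gives

$$\sum_mb_m(t)^q\le M,\qquad t>0.\tag{4.3}$$

Let $e=p$ in the general case and $e=1$ for step functions. We claim that

$$\gamma_e(r,t)\le Mb_m(t)^p(t/\delta^m)^\eta\qquad\text{for }r\ge K\delta^m.\tag{4.4}$$

In the general case take $g$ from (1.3) and use the cutoff $\min(1,\max(0,2g-\frac12))$. For step functions, $g$ can be taken to be an indicator which is itself a cutoff, and then $\omega_1(g;t)=\omega_p(g;t)^p$.

Since $\gamma_e(r,t)=0$ for $r\ge1$, it follows from (4.3) and (4.4) that

$$\gamma_e(r,t)\le M(t/r)^\eta\qquad\text{for all }r,t>0.\tag{4.5}$$

Now let $r<1$ and $t=ar$, with $a$ small. There are at least $M^{-1}\log(1/a)$ indices $m$ for which $s=4K\delta^m$ lies in $[t,r/20]$. By (4.3), one of them has $b_m(t)^q\le M/\log(1/a)$. Apply Proposition 2.6 with this $s$. Estimating the first factor by (4.5) and the second by (4.4), we obtain

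$$\gamma_e(r,t)\le M(s/r)^\eta\,b_m(t)^p\,(t/s)^\eta\le Ma^\eta\big(\log(1/a)\big)^{-p/q}.$$

Thus $\Gamma_e(a)=o(a^\eta)$, and Corollary 2.8 gives $\eta<\kappa_e$. ∎

Proof of Theorem 1.6. Parts (i) and (ii) follow from Theorems 3.10 and 4.1. Every $\eta\in(0,\kappa_1)$ is a boundary exponent by Proposition 3.3.

Conversely, let a dyadic system have boundary exponent $\eta$. Given $B(x,r)$ with $r<1$, take the least $m$ with $2K\delta^m\le r$. The union of the cubes of $Q_m$ meeting this ball gives a cutoff, and (3.4) with $p=1$ shows that $\gamma_1(r,t)\le M(t/r)^\eta$. Hence $\eta\le\kappa_1$. ∎

**5. The value of $\kappa_1$.** In this section $\mu$ is Ahlfors $d$-regular, that is, $V(x,r)$ is comparable to $r^d$ for $0<r\le1$.

The *topological Hausdorff dimension* [4] of a metric space $T$ is

$$\dim_{tH}T=\inf\{s:\ T\text{ has a basis of open sets }W\text{ with }\dim_H\partial W\le s-1\},$$

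where $\dim_H\emptyset=-1$. A *limit space* of $X$ is a complete pointed Gromov–Hausdorff limit of spaces $(X,\rho/\lambda_k,x_k)$ with $0<\lambda_k\le1$. In particular, $X$ itself is one. By doubling and Gromov's compactness theorem, every such sequence has a convergent subsequence, and closed balls in the limit are compact.

Let $\tau$ be the supremum of $\dim_{tH}T$ over all limit spaces. Either $\tau=0$ or $\tau\ge1$.

THEOREM 5.1. *Let $\mu$ be Ahlfors $d$-regular. If $\tau\ge1$, then*

$$\kappa_1=d+1-\tau.\tag{5.2}$$

*If $\tau=0$, then $\kappa_1=\infty$.*

Proof. We begin with the lower bound. Since $\kappa_1\ge1$, we may assume that $\tau-1<d$. Fix $s$ with $\max(\tau-1,0)<s<d$.

We claim that there is $a>0$ with the following property. For every ball $B(x,r)$, $r\le1$, there are a Borel set $U$ and finitely many balls $B(y_i,t_i)$ such that

$$B(x,r)\subset U\subset B(x,3r/2),\qquad y_i\in B(x,7r/4),\qquad t_i\le r/8,\qquad\sum t_i^s\le r^s,$$

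$$\{y\notin U:\operatorname{dist}(y,U)<ar\}\subset\bigcup B(y_i,t_i).\tag{5.3}$$

If $\tau=0$, we claim this with the empty family of balls.

Otherwise the property fails with $a=1/k$ for balls $B(x_k,\lambda_k)$. Pass to a limit space $(T,o)$. A finite union of basic sets gives an open set $W$ with $\overline B(o,1.1)\subset W\subset B(o,1.2)$ and $\dim_H\partial W<s$. If $\tau=0$, we can take $\partial W=\emptyset$.

Cover $\partial W$ by finitely many balls $B(w_i,\sigma_i)$ centred on it, with $\sigma_i\le1/16$ and $\sum(2\sigma_i)^s\le1$. By compactness, for some $a\in(0,1)$ these balls cover all $w\notin W$ with $\operatorname{dist}(w,W)<2a$.

Let $\varepsilon$ be small compared with $1$, $a$ and all the $\sigma_i$. For large $k$ there is a Borel map $h:B(x_k,3\lambda_k)\to T$ with $h(x_k)=o$, which changes the distances $\rho/\lambda_k$ by less than $\varepsilon$, and whose image comes within $\varepsilon$ of every point of $B(o,2)$. Put $U=h^{-1}(W)$ and $t_i=2\sigma_i\lambda_k$, and choose $y_i$ with $h(y_i)$ within $\varepsilon$ of $w_i$. These data have the required property with $a>1/k$, a contradiction. The claim is proved.

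If $\tau=0$, then (5.3) gives $\omega_1(\chi_U;ar)=0$, and so $\kappa_1=\infty$. In general, fix $t>0$. We show that every ball $B(x,r)$, $r\le1$, has a cutoff $\chi_E$ with

$$\omega_1(\chi_E;t)\le M_0\,r^st^{d-s},\tag{5.4}$$

where $M_0$ does not depend on $x$, $r$ or $t$.

For $r<t/a$ take $E=B(x,r)$ and use (2.1); this fixes $M_0$. For larger $r$ we may assume, by induction, that (5.4) holds for radii at most $r/8$. Let $E_i$ be the sets thus associated with the balls $B(y_i,t_i)$, and put $E=U\cup\bigcup E_i$. Then $\chi_E$ is a cutoff for $B(x,r)$.

Suppose $y\in E$, $y'\notin E$ and $\rho(y,y')<t\le ar$. Then $y\notin U$ by (5.3). So some $E_i$ contains $y$ but not $y'$. Therefore

$$\omega_1(\chi_E;t)\le\sum_i\omega_1(\chi_{E_i};t)\le M_0t^{d-s}\sum_it_i^s\le M_0r^st^{d-s}.$$

This proves (5.4). Hence $\kappa_1\ge d-s$, and the lower bound follows.

For the upper bound, let $0<\eta<\kappa_1$ and take the cubes of Proposition 3.3. Let $T$ be a limit space with scales $\lambda_k$. Fix $w\in T$ and $0<\sigma<1$, and choose $y_k\in X$ converging to $w$.

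Let $G_k$ be the union of the cubes that meet $B(y_k,\sigma\lambda_k)$ and belong to the first generation $m$ with $6\delta^m\le\sigma\lambda_k$. By (1.2), for small $t$,

$$\mu\{x:\ B(x,2t\lambda_k)\text{ meets both }G_k\text{ and }X\setminus G_k\}\le M_\sigma t^\eta\lambda_k^d.\tag{5.5}$$

Along a subsequence, $G_k$ and $X\setminus G_k$ converge in the sense of Kuratowski to closed sets $F$ and $F'$ covering $T$. The open set $W=T\setminus F'$ satisfies $B(w,\sigma)\subset W\subset\overline B(w,2\sigma)$ and $\partial W\subset F\cap F'$. Such sets $W$ form a basis of $T$.

If $\partial W$ contains $N$ points which are $3t$-separated, then for large $k$ the set in (5.5) contains $N$ disjoint balls of radius $t\lambda_k$. Hence $N\le M_\sigma t^{\eta-d}$. So $\dim_H\partial W\le d-\eta$ if $\eta\le d$, and $\partial W=\emptyset$ if $\eta>d$. When $\tau\ge1$, it follows that $\eta\le d+1-\tau$. ∎

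COROLLARY 5.6. *Let $\mu$ be Ahlfors $d$-regular, and let $X$ not be totally disconnected. Suppose that, for some $L$, every ball $B(x,r)$, $r\le1$, with the metric $\rho/r$ has an $L$-bi-Lipschitz embedding in $X$. Then*

$$\kappa_1=d+1-\dim_{tH}X.$$

Proof. By the Arzelà–Ascoli theorem, every ball of a limit space $T$ has a bi-Lipschitz embedding in $X$. Preimages of small basic sets of $X$ show that $\dim_{tH}T\le\dim_{tH}X$. Thus $\tau=\dim_{tH}X\ge1$. ∎

The same expression was conjectured in [2], up to normalization, for the $L^1$ critical Besov exponent of generalized Sierpiński carpets. That exponent is not defined through cutoffs, and we do not claim to settle the conjecture.

**6. Estimation of densities in $L^p$.** We return to a general doubling measure. Fix $d>0$ such that $V(x,r)\ge cr^d$ for $r\le1$, with $c>0$; such a $d$ exists by doubling.

Let $\xi_1,\xi_2,\ldots$ be independent observations with density $f$ with respect to $\mu$. With the kernel (3.8), put

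$$f_{m,n}(x)=\frac1n\sum_{j=1}^nP_m(x,\xi_j).\tag{6.1}$$

This is a probability density belonging to $S_m$. For a dyadic system it is the histogram. For splines it is the analogue of the estimator in [10].

LEMMA 6.2. *If $f\in L^p$ and $\delta^{-md}\le n$, then*

$$\big(\mathrm E\|f_{m,n}-P_mf\|_p^p\big)^{1/p}\le M\|f\|_p^{1/2}\big(\delta^{-md}/n\big)^{1/2}.$$

Proof. The variables $P_m(x,\xi_j)$ have mean $P_mf(x)$ and lie between 0 and $H=M\delta^{-md}$. For $p\le2$, the variance bound gives

$$\mathrm E|f_{m,n}(x)-P_mf(x)|^p\le\big(HP_mf(x)/n\big)^{p/2}.$$

For $p>2$, Rosenthal's inequality [16] gives $C$ times this bound plus $C(H/n)^{p-1}P_mf(x)$. Integrate in $x$. We have $\int(P_mf)^{p/2}d\mu\le\|f\|_p^{p/2}$ and $\int P_mf\,d\mu=1\le\|f\|_p$, while $p-1\ge p/2$ in the second case. ∎

THEOREM 6.3. *Let $\alpha>0$ and $1\le p<\infty$. Let $m=m(n)$ be the largest integer with $\delta^{-m(2\alpha+d)}\le n$. For a density $f\in L^p$ consider the conditions*

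(i) $f\in\operatorname{Lip}(\alpha,p)$;

(ii) $\big(\mathrm E\|f-f_{m,n}\|_p^p\big)^{1/p}=O\big(n^{-\alpha/(2\alpha+d)}\big)$ *as* $n\to\infty$.

*For the histogram of any dyadic system, (i) implies (ii). A dyadic system for which (i) and (ii) are equivalent for all densities in $L^p$ exists if and only if $\alpha p<\kappa_1$. If $\alpha p<\eta<\kappa_p$, the two conditions are equivalent for the spline estimator obtained from Proposition 3.5.*

Proof. The number $\delta^{m\alpha}$ is comparable to $n^{-\alpha/(2\alpha+d)}$, and $m(n)$ takes all large integer values. Since $f_{m,n}\in S_m$, Lemma 6.2 gives

$$E_{m,p}(f)\le\big(\mathrm E\|f-f_{m,n}\|_p^p\big)^{1/p}\le\|f-P_mf\|_p+M\|f\|_p^{1/2}\delta^{m\alpha}.\tag{6.4}$$

The positive assertions follow from (3.9) and Theorem 3.10.

Now let $\alpha p\ge\kappa_1$ and take any dyadic system. By Theorem 4.1, there is $h\notin\operatorname{Lip}(\alpha,p)$ with $E_{m,p}(h)=O(\delta^{m\alpha})$. The positive and negative parts of $h$ satisfy the same approximation estimate, and one of them is not in $\operatorname{Lip}(\alpha,p)$. Normalize it to a density $f$. Here $P_m$ is a projection of norm 1, so $\|f-P_mf\|_p\le2E_{m,p}(f)$. By (6.4), $f$ satisfies (ii) but not (i). ∎

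**Examples.** The spaces below are understood to be rescaled to diameter less than 1.

1. For the cube $[0,1]^d$ with Lebesgue measure we have $\dim_{tH}X=d$, so $\kappa_1=1$. By Theorem 4.1, the range $\alpha<1/p$ of [9] cannot be enlarged by any nested partitions of mesh $O(\delta^m)$, whatever the shape of the cells.

2. The Sierpiński gasket and carpet, with normalized Hausdorff measure, satisfy the assumptions of Corollary 5.6. Their topological Hausdorff dimensions are $1$ and $\log6/\log3$, respectively [4]. So $\kappa_1=\log3/\log2$ for the gasket and $\kappa_1=\log4/\log3\approx1.262$ for the carpet.

   The usual triadic squares of the carpet meet along whole segments, and their best boundary exponent is only $\log8/\log3-1\approx0.893$. They fail to characterize $\operatorname{Lip}(1,1)$, whereas the cubes of Proposition 3.3 with $\eta>1$ do characterize it.

3. Let $1/3<a<1/2$. Let $\mu$ be the doubling measure on $[0,1]$ that divides the mass of each triadic interval among its thirds in the proportions $a$, $1-2a$, $a$. Put $\theta=\log_3\frac1{1-2a}>1$.

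   Every interval of length $r$ contains a point $y$ whose ternary digits all equal 1 from the place $\log_3(1/r)+O(1)$ on. For this point, $V(y,t)\le M(t/r)^\theta V(y,r)$ when $t\le r$. Cutting at such points gives $\kappa_1\ge\theta$.

   Conversely, let $E$ contain one fixed ball and miss another. For small $t$, some interval of length $t$ is split by $E$ into parts of equal measure, so $\omega_1(\chi_E;t)\ge t^\theta/M$. Thus $\kappa_1=\theta$, although the best boundary exponent of the triadic intervals is $\log_3(1/a)<1$.

## REFERENCES

[1] H. Aimar, A. Bernardis and L. Nowak, *Haarlet analysis of Lipschitz regularity in metric measure spaces*, Sci. China Math. 55 (2012), p. 967–975.

[2] P. Alonso-Ruiz, F. Baudoin, L. Chen, L. Rogers, N. Shanmugalingam and A. Teplyaev, *Besov class via heat semigroup on Dirichlet spaces III: BV functions and sub-Gaussian heat kernel estimates*, Calc. Var. Partial Differential Equations 60 (2021), article 170.

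[3] P. Auscher and T. Hytönen, *Orthonormal bases of regular wavelets in spaces of homogeneous type*, Appl. Comput. Harmon. Anal. 34 (2013), p. 266–296.

[4] R. Balka, Z. Buczolich and M. Elekes, *A new fractal dimension: the topological Hausdorff dimension*, Adv. Math. 274 (2015), p. 881–927.

[5] M. Bourdon and B. Kleiner, *Combinatorial modulus, the combinatorial Loewner property, and Coxeter groups*, Groups Geom. Dyn. 7 (2013), p. 39–107.

[6] S. Cao and H. Qiu, *Equivalence of Besov spaces on p.c.f. self-similar sets*, Canad. J. Math. 76 (2024).

[7] M. Carrasco Piaggio, *On the conformal gauge of a compact metric space*, Ann. Sci. Éc. Norm. Supér. 46 (2013), p. 495–548.

[8] M. Christ, *A T(b) theorem with remarks on analytic capacity and the Cauchy integral*, Colloq. Math. 60/61 (1990), p. 601–628.

[9] Z. Ciesielski, *Haar system and nonparametric density estimation in several variables*, Probab. Math. Statist. 9 (1988), fasc. 2, p. 1–11.

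[10] — *Asymptotic nonparametric spline density estimation*, ibidem 12 (1991), p. 1–24.

[11] G. Cleanthous, A. G. Georgiadis, G. Kerkyacharian, P. Petrushev and D. Picard, *Kernel and wavelet density estimators on manifolds and more general metric spaces*, Bernoulli 26 (2020), p. 1832–1862.

[12] G. David, *Morceaux de graphes lipschitziens et intégrales singulières sur une surface*, Rev. Mat. Iberoamericana 4 (1988), p. 73–114.

[13] T. Hytönen and O. Tapiola, *Almost Lipschitz-continuous wavelets in metric spaces via a new randomization of dyadic cubes*, J. Approx. Theory 185 (2014), p. 12–30.

[14] S. Keith and T. Laakso, *Conformal Assouad dimension and modulus*, Geom. Funct. Anal. 14 (2004), p. 1278–1321.

[15] J. Kigami, *Conductive homogeneity of compact metric spaces and construction of p-energy*, Mem. Eur. Math. Soc. 5, Berlin 2023.

[16] H. P. Rosenthal, *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables*, Israel J. Math. 8 (1970), p. 273–303.
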